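# A QUASI-POLYNOMIAL MULTILEVEL SPLITTING METHOD FOR THE EXTREMAL POSITIVE SOLUTIONS OF NON-HOMOGENEOUS MULTI-LINEAR EQUATIONS WITH $\mathcal M$-TENSORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the equation $\mathcal A_mx^{m-1}+\cdots+\mathcal A_2x=b$ in $n$ unknowns, where $\mathcal A_m$ is a nonsingular $\mathcal M$-tensor, the other coefficients are $\mathcal Z$-tensors, and $b$ is positive. Contrary to a published claim, it can have several positive solutions. We construct a multilevel version of the Jacobi-like splitting method. For rational data it deterministically computes two vectors that enclose all positive solutions and have residual at most $\varepsilon$. The cost is $(N+\log\kappa+\log(1/\varepsilon))^{O(\log n)}$ bit operations, where $N$ is the input length and $\kappa$ measures the positive solution of $\mathcal A_mx^{m-1}=\mathbf 1$. No uniqueness, convexity or nondegeneracy is assumed. In comparison, the Jacobi-like and Gauss-Seidel-like methods can need $\Omega(\varepsilon^{-1/2})$ steps. We also show that computing the lower vector becomes NP-hard for cubic equations if the tensor assumptions are replaced by the assumption that the Jacobian is a Z-matrix everywhere.

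**Key words:** *non-homogeneous multi-linear systems, $\mathcal M$-tensors, splitting methods, nonlinear elimination, least fixed points, quasi-polynomial complexity*

**Mathematics Subject Classification:** *15A69, 65H10, 65Y20, 47H07, 68Q25*

## 1 Introduction

Equations with $\mathcal M$-tensors are a polynomial counterpart of linear systems with M-matrices, and they arise from discretized nonlinear boundary value problems ([6, 8]). For a real tensor $\mathcal A\in\mathbb R^{[k,n]}$ of order $k$ and dimension $n$, write

$$(\mathcal Ax^{k-1})_i=\sum_{i_2,\dots,i_k=1}^n\mathcal A_{ii_2\cdots i_k}x_{i_2}\cdots x_{i_k}.$$

We call $\mathcal A$ a $\mathcal Z$-tensor if its off-diagonal entries are non-positive. It is an $\mathcal M$-tensor if $\mathcal A=s\mathcal I-\mathcal B$ with $\mathcal B\ge0$ and $s\ge\rho(\mathcal B)$, and a nonsingular one if $s>\rho(\mathcal B)$ (see [7]). In 2016, Ding and Wei proved the basic fact about homogeneous equations.

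**Proposition 1.1** ([8, Theorem 3.2])**.** *If $\mathcal A\in\mathbb R^{[m,n]}$ is a nonsingular $\mathcal M$-tensor and $b>0$, then $\mathcal Ax^{m-1}=b$ has exactly one positive solution.*

Splitting, Newton and homotopy methods for this solution were developed in [8, 12, 16]. Our subject is the non-homogeneous equation

$$F(x):=\mathcal A_mx^{m-1}+\mathcal A_{m-1}x^{m-2}+\cdots+\mathcal A_2x=b\tag{1.1}$$

under the assumption

**(H)** $\mathcal A_m$ is a nonsingular $\mathcal M$-tensor, $\mathcal A_2,\dots,\mathcal A_{m-1}$ are $\mathcal Z$-tensors, and $b>0$.

In 2018, Yan et al. [21] studied existence and a Levenberg-Marquardt method for equations of the form (1.1). In 2022, Deng, Ding and Guo [6] treated the case in which every $\mathcal A_k$ is an $\mathcal M$-tensor. They proved that a positive solution exists, introduced Jacobi-like, Gauss-Seidel-like and SOR-like methods, and proved local convergence under an extra condition at the solution. They also asserted uniqueness, but this assertion fails (Section 2). So two questions remain: how can the whole solution set be located, and what does high accuracy cost?

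General results give only partial answers.

- The algorithms of real algebraic geometry [2] take time exponential in $n$.
- Newton's method is well understood for systems $x=Q(x)$ in which $Q$ has nonnegative coefficients ([9, 20]). That theory relies on convexity along nonnegative directions, which (1.1) lacks.
- In 2026, Chen, Gao, Li and Yannakakis [4] found *some* fixed point of any order-preserving map of the grid $\{1,\dots,L\}^n$ in time $(\log L)^{O(\log^2n)}$. Polynomially many queries do not suffice for that problem ([3]). Finding the *least* fixed point is NP-hard, already for $n=1$ ([10]).

We show that for (1.1) even the least and the greatest solutions are accessible in quasi-polynomial time. Denote them by $\underline x(b)$ and $\overline x(b)$; they exist by Theorem 2.2. Throughout, $\|\cdot\|$ is the maximum norm or its induced matrix norm, and $\mathbf 1=[1,\dots,1]^\top$. Let $N$ be the total bit length of $b$ and of the list of nonzero tensor entries with their indices. Let $r_*$ be the positive solution of $\mathcal A_mr^{m-1}=\mathbf 1$, and put $\kappa=\max\{2,\|r_*\|\}$.

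**Theorem 1.2.** *Let the data of (1.1) be rational and satisfy (H), let $n\ge2$, and let $\varepsilon\le\min\{1,\frac12\min_ib_i\}$ be a power of two. A deterministic algorithm computes positive rational vectors $x^-,x^+$ with $\|F(x^\pm)-b\|\le\varepsilon$ and*

$$\underline x(b-\varepsilon\mathbf 1)\le x^-\le\underline x(b)\le\overline x(b)\le x^+\le\overline x(b+\varepsilon\mathbf 1)\tag{1.2}$$

*in $\big(N+\log\kappa+\log(1/\varepsilon)\big)^{O(\log n)}$ bit operations.*

The algorithm does not need to know $\kappa$. The term $\log\kappa$ reflects the size of the output, since $x^+\ge r_*$ for the equation $\mathcal A_mx^{m-1}=\mathbf 1$. It is $O(N)$ when $\mathcal A_m$ is strictly diagonally dominant. The error in (1.2) is measured through $b$ because the extremal solutions can jump as $b$ varies. To our knowledge, no earlier algorithm for these solutions has a cost bound that is subexponential in both $n$ and $\log(1/\varepsilon)$.

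Several ingredients come from elsewhere. Nonlinear elimination is classical ([15]). Repeated elimination of a large diagonally dominant block is due, for linear systems, to Kyng et al. [14]. Our local length scale is a variant of Smale's $\gamma$ ([19]), and Lemma 4.1 adapts Pólya's factorization of disconjugate differential operators ([5, 18]). The new points are a class of nonlinear maps that is closed under elimination, and a polynomial bound on the number of times the elimination has to be rebuilt.

Section 2 describes the positive solutions. Section 3 presents the method and Section 4 analyzes it. Section 5 gives examples that explain the limits of the classical methods and the role of the tensor structure. Section 6 concludes the paper.

## 2 Existence and Extremality of Positive Solutions

Assume (H). For $j\ne i$, the polynomial $-\partial_jF_i$ has nonnegative coefficients. In particular,

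$$0\le x\le x',\quad x_i=x_i'\quad\Longrightarrow\quad F_i(x)\ge F_i(x').\tag{2.1}$$

The next two statements use standard order arguments (compare [1] and [6, Lemma 2.4]).

**Lemma 2.1.** *(i) Let $s$ be the sum of the absolute values of all tensor entries, and let $\ell=\min\{1,\min_ib_i/(2s)\}$. Then $F(\ell\mathbf 1)\le b/2$, and every $x\ge0$ with $F(x)\ge b$ satisfies $x>\ell\mathbf 1$.*

*(ii) Let $r>0$ satisfy $\mathcal A_mr^{m-1}\ge\frac12\mathbf 1$, let $c>0$, and put $\alpha=1+2c+2\sum_{k<m}\|\mathcal A_kr^{k-1}\|$. Then $F(\alpha r)>c\mathbf 1$, and every $x\ge0$ with $F(x)\le c\mathbf 1$ satisfies $x<\alpha r$.*

*Proof.* (i) We have $F(t\mathbf 1)\le st\mathbf 1\le b/2$ for $0\le t\le\ell$. If $t=x_i=\min_jx_j\le\ell$, then (2.1) gives $F_i(x)\le b_i/2$.

(ii) For $t\ge\alpha$ we have $F_i(tr)\ge t^{m-2}\big(t/2-\sum_{k<m}\|\mathcal A_kr^{k-1}\|\big)>c$. If $t=x_i/r_i=\max_jx_j/r_j\ge\alpha$, then (2.1) gives $F_i(x)>c$. □

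**Theorem 2.2.** *Under (H), the set $\{x\ge0:F(x)\ge b\}$ has a least element $\underline x(b)$, and the set $\{x\ge0:F(x)\le b\}$ has a greatest element $\overline x(b)$. Both are positive solutions of (1.1), and both are nondecreasing in $b$.*

*Proof.* By Lemma 2.1 and (2.1), the first set is nonempty, closed, and closed under entrywise minima. Hence a minimizer of $\mathbf 1^\top x$ on it is its least element, and it is positive. If $F_i>b_i$ there, we could decrease $x_i$ slightly and stay in the set. So it is a solution.

The second set is compact, contains $\underline x(b)$, and is closed under entrywise maxima, so the same argument applies. Monotonicity in $b$ follows from the definitions. □

However, the two solutions may differ. Consider

$$2x_1^2+2x_1-x_2=1,\qquad x_2^2+166x_2-480x_1^2=27.$$

Its quadratic and linear parts are given by triangular $\mathcal Z$-tensors with positive diagonals, which are nonsingular $\mathcal M$-tensors. Yet $(1,3)$, $(2,11)$ and $(3,23)$ are all solutions. The uniqueness proof of [6, Theorem 2.6] uses $F(tx_*)<b$ for a solution $x_*$ and $0<t<1$. This can fail because the individual terms of $F(x_*)$ may be negative.

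## 3 Generalization of the Jacobi-like Method

Elimination destroys the polynomial form of (1.1), so we work in a larger class of maps. Fix an integer $D\ge\max\{n,2\}$ and put

$$R=100D,\qquad\mu=2^{-D},\qquad\theta=R^{-4}.$$

These numbers are the same at all levels of the recursion. A *grid point* is a vector whose entries are integer multiples of $\mu^2$. We write $f_i(x|z)$ for the value of $f_i$ at $x$ with the $i$th entry replaced by $z$.

**Definition 3.1.** A holomorphic map $f:\{z\in\mathbb C^n:\|z\|<R\}\to\mathbb C^n$ is *admissible* if it is real at real points, $\|f(z)\|\le1$, $f(0)\ge0$, and

$$|\partial_jf_i(z)-w_{ij}|\le w_{ij},\quad\text{where }w_{ij}:=\partial_jf_i(0),\qquad j\ne i.\tag{3.1}$$

An *$\varepsilon$-barrier* is a point $u\in[0,2]^n$ such that $f_i(u)\le-\varepsilon$ whenever $u_i<2$. An *$\varepsilon$-advance* is a point $x\in[0,2]^n$ such that

- (A1) $f(x)\ge-\varepsilon\mathbf 1$;
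- (A2) $x\le u$ for every $\varepsilon$-barrier $u$;
- (A3) $f(x)\le\varepsilon\mathbf 1$ or $\|x\|\ge1$.

At real points, $f_i$ is nondecreasing in $z_j$ for $j\ne i$. No sign is imposed on $\partial_if_i$. For $\|z\|\le2$, $j\ne i$ and $1\le k\le D+1$, the Schwarz lemma and Cauchy's estimates give

$$|\partial_jf_i-w_{ij}|\le\frac{2w_{ij}}R,\quad|\partial_i^kf_i|\le2^{-k},\quad|\partial_i^k\partial_jf_i|\le2^{-k}w_{ij},\quad\sum_{l=1}^n|\partial_lf_i|\le\frac12.\tag{3.2}$$

We access $f$ through *evaluations*, which return its value at a real rational point to a requested number of bits. A computation is *cheap* if it uses $D^{O(1)}$ bit operations and $D^{O(1)}$ evaluations with $D^{O(1)}$ bits. By finite differences and Cauchy's estimates, the numbers $w_{ij}$ and $\partial_i^kf_i$ ($k\le D$) at grid points of $[0,1]^n$ can be approximated cheaply to $D^{O(1)}$ bits.

Given a rational tolerance $\varepsilon\le1$ with $D^{O(1)}$ bits, put

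$$\nu=R^{-10}\varepsilon,\qquad\sigma_s=4s\nu\quad(s=0,1,\dots).$$

We assume $\nu\ge R\mu$. The basic operation is a Jacobi-like step that avoids nearly multiple roots.

**Lemma 3.2.** *Let $x\in[0,1)^n$ be a grid point with $f(x)\ge-\sigma_s\mathbf 1$, where $s\le R^{10}$, and let $\phi_i(z)=f_i(x|z)$. One can cheaply compute a grid point $\xi=\operatorname{Sweep}_s(x)$ with $x\le\xi\le\mathbf 1$ such that, for each $i$,*

*(a) $\phi_i\ge-\sigma_s-2\nu$ on $[x_i,\xi_i]$;*

*(b) if $\xi_i<1$, then $\phi_i(\xi_i)=\min_{[x_i,\xi_i]}\phi_i\le-\sigma_s-\nu$ and $\phi_i'(\xi_i)\le-\mu$.*

*Proof.* From the Taylor series of $\phi_i$, compute a rational polynomial $p$ of degree at most $D$ with $|p-\phi_i|\le\mu^2$ and $|p'-\phi_i'|\le\mu^2$ on $[0,1]$. The set $\{z\in[0,1]:|p'(z)|\le2\mu\}$ has at most $D$ components, and $p$ maps each onto an interval of length at most $2\mu$. Take $D+1$ numbers spaced $5\mu$ apart in $[-\sigma_s-\frac74\nu,-\sigma_s-\frac54\nu]$. One of them, say $c$, has the property

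$$z\in[0,1],\quad|p(z)-c|\le\mu\quad\Longrightarrow\quad|p'(z)|>2\mu.$$

It can be found in polynomial time by univariate root isolation ([2]).

If $p>c$ on $[x_i,1)$, take $\xi_i=1$. Otherwise let $z_0$ be the first root of $p=c$ in this interval, and round it down to a grid number $\xi_i$. Since $p(x_i)>c+\mu$, there is a first point $z_1\in[x_i,z_0]$ with $p(z_1)=c+\mu$. On $[z_1,z_0]$ we have $-1\le p'<-2\mu$. Hence $\xi_i\in[z_1,z_0]$, $|\phi_i(\xi_i)-c|\le2\mu^2$, and $\phi_i'\le-\mu$ on $[z_1,\xi_i]$. On $[x_i,z_1]$ we have $\phi_i\ge c+\mu-\mu^2\ge\phi_i(\xi_i)$. This proves (a) and (b). □

The method runs in *cycles*. A cycle starts with a sweep $a=\operatorname{Sweep}_t(x)$. Using the functions $\phi_i$ of this sweep, define

$$d_i=-\phi_i'(a_i)\in[\mu,\tfrac12],\qquad\gamma_i=\max\Big\{1,\max_{1\le k<D}\big|\phi_i^{(k+1)}(a_i)/d_i\big|^{1/k}\Big\}.$$

We cheaply compute a rational vector $q$, a rational matrix $U$ with zero diagonal, and a vector $y\ge q$ such that

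$$\gamma_i\le q_i\le2\gamma_i,\qquad\frac{w_{ij}}{d_i}\le U_{ij}\le\frac{w_{ij}}{d_i}+\frac\nu n\quad(j\ne i),\qquad y^\top=\sum_{k=0}^{D-1}q^\top(U/4)^k.\tag{3.3}$$

If further sweeps make little progress, we eliminate a set $S$ of unknowns, chosen as follows. Put $V_{ij}=y_iU_{ij}/y_j$. Distribute the indices one at a time among 32 classes, placing $i$ in a class that minimizes the sum of $V_{ij}+V_{ji}$ over its current members $j$. Call $i$ *good* if the sum of $V_{ij}$ over its final class is at most $1/4$. Let $S$ be the set of good indices in a class that has the most of them, and let $C$ be the complement of $S$.

For $v\in\mathbb C^C$ with $\|v\|<R$, define $z(v)$ near $a$ and the *reduced map* $\tilde f$ by

$$z_j(v)=a_j+\frac{v_j}{R^3y_j}\ \ (j\in C),\qquad f_S(z(v))=-\sigma\mathbf 1,\qquad\tilde f(v)=\tfrac12\big(f_C(z(v))+\sigma\mathbf 1\big),\tag{3.4}$$

where $\sigma=\sigma_t+2\nu$. Lemma 4.5 justifies this definition.

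---

**Algorithm 1:** $\operatorname{Advance}(f,\varepsilon)$

**Input:** An admissible map $f$ and a tolerance $\varepsilon$.

**Output:** An $\varepsilon$-advance.

If $n=0$, return the empty vector, whose norm is $0$. Otherwise set $t=0$ and $x^0=0$. Whenever a point $x^s$ or $\xi^s$ with an entry at least $1$ is produced, return it at once.

1. Put $x=x^t$ and $a=\xi^t=\operatorname{Sweep}_t(x)$. Compute (3.3) and set $x^{t+1}=a$.
2. For $s=t+1,\dots,t+D+1$, set $x^{s+1}=\xi^s=\operatorname{Sweep}_s(x^s)$. Call this run *long* if $q^\top(\xi^{t+D+1}-a)>\theta$, and *short* otherwise.
3. If the run was short, discard it and compute $\hat v=\operatorname{Advance}(\tilde f,\nu/2)$. Compute a grid point $\hat x$ with $a\le\hat x\le z(\hat v)$ and $\|z(\hat v)-\hat x\|\le2\mu^2$. If $\|\hat v\|<1$, return $\hat x$. Otherwise perform the run of Step 2 once more, now from $x^{t+1}=\hat x$.
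4. Replace $t$ by $t+D+2$ and go to Step 1.

---

**Note 3.3.** The analysis rests on two facts. A short run certifies that a fixed fraction of the unknowns can be eliminated, and the correction from the smaller system then forces a long run. On the other hand, only polynomially many runs can be long.

## 4 Convergence Analysis

We first bound the number of long runs. If $f_i$ were a fixed polynomial in $z_i$, this would follow by counting the zeros of its derivatives. But the function changes when the other unknowns move. The following lemma shows that the count survives such changes.

**Lemma 4.1.** *On a closed interval $I\subset[0,1]$, let $\psi_0,\dots,\psi_{D-1}$ be Lipschitz functions bounded by $1/2$ in modulus, and let $\psi_D$ be measurable with $|\psi_D|\le\mu$. Suppose that, almost everywhere,*

$$\psi_k'=\psi_{k+1}+c_k\psi_0,\qquad0\le k<D,\tag{4.1}$$

*with measurable $|c_k|\le1$. On $W=\{\psi_0\ge\mu/2\}$ define $\gamma=\max\{1,\max_{1\le k<D}|\psi_k/\psi_0|^{1/k}\}$. Then*

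*(i) $\int_W\gamma\le600D^3$;*

*(ii) if $\psi_0(z_0)\ge\mu$, $z\in I$ and $|z-z_0|\le1/(10\gamma(z_0))$, then $z\in W$ and $\gamma(z)\ge\frac35\gamma(z_0)$.*

*Proof.* (i) It suffices to prove the bound $60D^3$ on a subinterval of length at most $1/10$. Let $z_0$ be its left endpoint and put $\psi=(\psi_0,\dots,\psi_{D-1})^\top$. The coefficient matrix $A$ of (4.1) has ones on the superdiagonal, the $c_k$ in the first column, and zeros elsewhere. Let $\Phi'=A\Phi$, with $\Phi(z_0)$ the identity matrix $\mathrm{Id}$. Since $\|A\|\le2$,

$$\|\Phi-\mathrm{Id}\|\le e^{1/5}-1<\tfrac14,\qquad\|\psi-\Phi\psi(z_0)\|\le\mu.$$

A step of Gaussian elimination keeps the Schur complement within distance $1/4$ of the identity. Hence $\Phi=\Lambda Y$ with Lipschitz factors, where $\Lambda$ is unit lower triangular with $|\Lambda_{kj}|\le1$, and $Y$ is upper triangular with $\|Y-\mathrm{Id}\|\le1/4$. We have

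$$Y'Y^{-1}=\Lambda^{-1}A\Lambda-\Lambda^{-1}\Lambda'.$$

The left side is upper triangular with diagonal entries $Y_{kk}'/Y_{kk}$. The right side has ones on the superdiagonal and zeros above it. So both are bidiagonal, and the functions $p_k=(Y\psi(z_0))_k/Y_{kk}$ satisfy $|p_k|\le1$ and

$$p_k'=\frac{Y_{k+1,k+1}}{Y_{kk}}\,p_{k+1}\quad(k<D-1),\qquad p_{D-1}'=0.$$

By downward induction, $p_k$ changes sign at most $D-1-k$ times and has at most $D$ monotone pieces. Therefore

$$\int\frac{|p_{k+1}|}{|p_k|+\mu}\le\frac53\int\frac{|p_k'|}{|p_k|+\mu}\le\frac53\cdot2D\ln(1+\mu^{-1})\le\frac{10}3D^2.$$

Put $\Gamma=1+\sum_{k<D-1}|p_{k+1}|/(|p_k|+\mu)$. Then $\int\Gamma\le4D^3$ and $|p_{k+1}|+\mu\le\Gamma(|p_k|+\mu)$. Consequently,

$$|\psi_k|\le\mu+\tfrac54\sum_{j\le k}|p_j|\le\tfrac54(k+1)\Gamma^k(|p_0|+\mu).$$

On $W$ we have $|p_0|+\mu\le\frac43(\psi_0+\mu)+\mu\le6\psi_0$. Thus $\gamma\le15\Gamma$ on $W$, which proves (i).

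(ii) Put $\gamma_0=\gamma(z_0)$ and $g_k=\psi_k/(\psi_0(z_0)\gamma_0^k)$ for $k<D$. Then $\|g(z_0)\|=1$ and $\|g'\|\le2\gamma_0\max\{1,\|g\|\}$. Gronwall's inequality gives $\|g(z)-g(z_0)\|\le1/4$, so $g_0(z)\in[3/4,5/4]$. If $\gamma_0>1$, some $k\ge1$ has $|g_k(z_0)|=1$, and then $|g_k(z)/g_0(z)|\ge3/5$. Both assertions follow. □

Write $\lambda_i^s=f_i(x^s|\xi_i^s)$. As long as the algorithm has not stopped, Lemma 3.2 gives

$$-\sigma_s-2\nu\le\lambda_i^s\le-\sigma_s-\nu,\qquad\text{and hence}\qquad\lambda_i^{s+1}\le\lambda_i^s-3\nu.\tag{4.2}$$

**Lemma 4.2.** *Suppose that the first $T$ cycles have been completed, that each ends with a long run, and that their retained sweeps satisfy*

$$f_i(x^{s+1}|z)\ge\lambda_i^{s+1}\quad\text{for all }i\text{ and }z\in[\xi_i^s,\xi_i^{s+1}].\tag{4.3}$$

*Then $T\le1000D^4R^5$.*

*Proof.* Fix $i$. We join the successive points by a path along which (4.1) holds. For $z\in[\xi_i^s,\xi_i^{s+1}]$ and $\tau\in[0,1]$, put

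$$g(z,\tau)=f_i\big(x^s+\tau(x^{s+1}-x^s)\,\big|\,z\big)-(1-\tau)\lambda_i^s-\tau\lambda_i^{s+1}.$$

Then $g(\xi_i^s,0)=g(\xi_i^{s+1},1)=0$ and $g(z,1)\ge0$. By (3.2) and (4.2),

$$\partial_\tau g\ge\nu+\tfrac12\sum_{j\ne i}w_{ij}(x_j^{s+1}-x_j^s).$$

So the least $\tau\in[0,1]$ with $g(z,\tau)\ge0$ is a Lipschitz function of $z$. Let $\tau(z)$ be its running maximum, which rises from $0$ to $1$. Let $X(z)$ be the argument of $f_i$ in $g(z,\tau(z))$. These pieces join into one Lipschitz path. Put $\psi_k(z)=-\partial_i^{k+1}f_i(X(z))$.

Consider an interior point at which $\tau'$ exists. If $g(z,\tau(z))>0$, then $\tau'(z)=0$. Otherwise the nonnegative function $g(z,\tau(z))$ has a minimum there, so $\tau'\,\partial_\tau g=\psi_0$. In both cases (3.2) gives

$$|\psi_k'-\psi_{k+1}|\le\tfrac12\sum_{j\ne i}w_{ij}X_j'\le|\psi_0|.$$

Hence Lemma 4.1 applies. At the first sweep of each cycle we have $\psi_0(a_i)=d_i\ge\mu$ and $\gamma(a_i)=\gamma_i$.

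A long run has an index $i$ with $\xi_i^{t+D+1}-a_i>\theta/(2n\gamma_i)\ge R^{-5}/\gamma_i$. By Lemma 4.1(ii), the interval $[a_i,\xi_i^{t+D+1}]$ contributes at least $\frac35R^{-5}$ to $\int_W\gamma$ for this index. The intervals of different cycles do not overlap. By Lemma 4.1(i), each index is used at most $1000D^3R^5$ times, and there are at most $D$ indices. □

The next three lemmas concern one cycle, with $x=x^t$ and $a=\xi^t$.

**Lemma 4.3.** *Let $0<\beta\le1$, and let $z\in\mathbb C^n$ satisfy $\|z\|\le2$, $q_i|z_i-a_i|\le\beta$ and $\sum_jU_{ij}|z_j-x_j|\le\beta$. Then $|\partial_if_i(z)+d_i|\le4\beta d_i$.*

*Proof.* Expand $\phi_i'(z_i)$ about $a_i$. The terms of orders $1,\dots,D-1$ contribute at most $(e^\beta-1)d_i\le2\beta d_i$. By (3.2), the remainder is at most $\mu\beta\le\beta d_i$. Replacing $x_j$ by $z_j$ for all $j\ne i$ changes $\partial_if_i$ by at most $\sum_{j\ne i}w_{ij}|z_j-x_j|\le\beta d_i$. □

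**Lemma 4.4.** *Suppose that a run, started from any $x^{t+1}\ge a$, is short. Put $\delta^s=\xi^s-a$. Then*

$$U(a-x)\le2\theta\mathbf 1,\qquad y^\top\delta^{t+1}\le2\theta,\qquad\|y\|\le1/\nu,\qquad y^\top U\le4y^\top.$$

*Proof.* The vectors $\delta^s$ increase with $s$, so $q^\top\delta^s\le\theta$ throughout the run. By (4.2), (3.2) and Lemma 4.3,

$$\lambda_i^t-3\nu\ge\lambda_i^s\ge\lambda_i^t-\tfrac54d_i\delta_i^s+\tfrac34\sum_{j\ne i}w_{ij}(x_j^s-x_j).$$

Since $d_iU_{ij}\le w_{ij}+\nu/n$ and $0\le x^s-x\le\mathbf 1$, it follows that

$$\delta^s\ge\nu\mathbf 1,\qquad\delta^s\ge\tfrac12U(x^s-x).$$

Taking $s=t+1$ gives the first assertion. Since $x^{s+1}-x\ge\delta^s$, we also get

$$q^\top(U/2)^k\delta^{t+1}\le\theta,\qquad0\le k\le D.$$

Summing over $k<D$ with weights $2^{-k}$ gives the second assertion, and the third follows from it. Taking $k=D$ gives $q^\top(U/4)^D\mathbf 1\le\mu\theta/\nu\le1$, so $q^\top(U/4)^D\le q^\top$. Therefore $y^\top U/4=y^\top-q^\top+q^\top(U/4)^D\le y^\top$. □

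Introduce the coordinates $\zeta_j=y_j(z_j-a_j)$ and the region

$$\Omega=\{z\in\mathbb C^n:\|\zeta_S\|\le R^{-1},\ \|\zeta_C\|<R^{-2}\}.$$

**Lemma 4.5.** *Suppose that the run from $x^{t+1}=a$ is short and that $\sigma\le\varepsilon/2$. Then*

*(i) $|S|\ge n/64$, and $\partial_if_i<0$ at the real points of $\Omega$ for every $i$;*

*(ii) (3.4) defines a unique $z(v)\in\Omega$, holomorphic in $v$, and $z(v)\ge a$ for $v\ge0$;*

*(iii) $\tilde f$ is admissible;*

*(iv) if $u\ge a$ is an $\varepsilon$-barrier for $f$ and $\hat v$ is a $(\nu/2)$-advance for $\tilde f$, then $z(\hat v)\le u$.*

*Proof.* (i) By Lemma 4.4, the column sums of $V$ are at most $4$, so its entries sum to at most $4n$. The greedy rule leaves total weight at most $n/8$ inside the classes. Hence at least half of the indices are good, and $|S|\ge n/64$.

On $\Omega$ we have $q_i|z_i-a_i|\le1/R$ and $\sum_jU_{ij}|z_j-x_j|\le2\theta+\sum_jV_{ij}|\zeta_j|$. The last expression is at most $2\theta+4n/R\le1/20$ for every $i$. For $i\in S$ it is at most $2\theta+1/(4R)+4n/R^2\le1/R$. Lemma 4.3 now gives (i), together with

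$$|\partial_if_i+d_i|\le4d_i/R\quad\text{on }\Omega,\qquad i\in S.\tag{4.4}$$

(ii) Define

$$G_i(\zeta)=\zeta_i+y_i(f_i(z)+\sigma)/d_i,\qquad i\in S.$$

Then $|\partial G_i/\partial\zeta_i|\le0.04$ and $|\partial G_i/\partial\zeta_j|\le1.02V_{ij}$ for $j\ne i$. So $G$ has Lipschitz constant at most $1/3$ in $\zeta_S$ and at most $R/20$ in $\zeta_C$.

We have $f_i(a)\ge-\sigma\ge f_i(a|\xi_i^{t+1})$. By (4.4) and Lemma 4.4, $0\le G_i(0)\le\frac54y_i\delta_i^{t+1}\le3\theta$. Thus $\|G\|\le1/(2R)$ on $\Omega$. The contraction principle gives a unique fixed point $\zeta_S=H(\zeta_C)$. As a uniform limit of iterates, it is holomorphic and real at real points.

For a real point of $\Omega$, the contraction property also shows that

$$|H_i-\zeta_i|=\|H-\zeta_S\|>0\quad\Longrightarrow\quad(f_i(z)+\sigma)(H_i-\zeta_i)>0.\tag{4.5}$$

Let $v\ge0$, and suppose that $H$ has a negative entry. Applying (4.5) at $\zeta_S=\max\{H,0\}$ yields a point $z\ge a$ and an index with $z_i=a_i$ and $f_i(z)<-\sigma$. This contradicts $f_i(z)\ge f_i(a)\ge-\sigma$.

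(iii) Clearly $\|\tilde f\|\le1$. Also $\tilde f(0)\ge0$, since $z(0)\ge a$ and $z_C(0)=a_C$. It remains to prove (3.1).

Let $J=f'(z(v))$, $\Delta=\operatorname{diag}(d_i)_{i\in S}$ and $E=\mathrm{Id}+\Delta^{-1}J_{SS}$. Let $E^0$ have zero diagonal and off-diagonal entries $w_{ij}/d_i$ for $i,j\in S$. It is diagonally similar to a matrix of norm at most $1/4$. Hence $K=\sum_{k\ge0}(E^0)^k$ satisfies $K_{ll}\le4/3$.

View $K_{ij}$ as the total weight of the walks from $i$ to $j$. Splitting a walk at its first visit to $l$ gives $K_{il}K_{lj}\le K_{ll}K_{ij}$. Thus $K^2\le\frac43nK$ entrywise. By (3.2) and (4.4), $|E-E^0|\le\frac4R(\mathrm{Id}+E^0)$, so $|E-E^0|K\le\frac8RK$. The resolvent expansion therefore gives the entrywise estimate

$$|(\mathrm{Id}-E)^{-1}-K|\le\sum_{k\ge1}\Big(\frac8R\Big)^kK^{k+1}\le\sum_{k\ge1}\Big(\frac{32n}{3R}\Big)^kK\le\frac K8.$$

For distinct $j,l\in C$,

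$$2R^3y_l\,\partial_l\tilde f_j=J_{jl}+J_{jS}(\mathrm{Id}-E)^{-1}\Delta^{-1}J_{Sl}.$$

The right side differs from the nonnegative constant $c=w_{jl}+w_{jS}K\Delta^{-1}w_{Sl}$ by at most $(1.02^2\cdot\frac98-1)c\le c/5$. So its value at $v=0$ is at least $4c/5$, and it deviates from that value by at most $2c/5$. This proves (3.1).

(iv) We claim that $v\in[0,2]^C$ and $z_C(v)\le u_C$ imply $z(v)\le u$. Otherwise apply (4.5) at $z'=\min\{z(v),u\}\in\Omega$. It gives $i\in S$ with $z_i'=u_i<2$ and $f_i(u)\ge f_i(z')>-\sigma$, which is impossible for a barrier.

Now put $v_j=\min\{2,R^3y_j(u_j-a_j)\}$. By the claim, $z(v)\le u$. If $v_j<2$, then $z_j(v)=u_j<2$, and

$$\tilde f_j(v)\le\tfrac12(f_j(u)+\sigma)\le-\varepsilon/4\le-\nu/2.$$

Thus $v$ is a $(\nu/2)$-barrier for $\tilde f$, so $\hat v\le v$. The claim applied to $\hat v$ completes the proof. □

Combining these lemmas, we obtain the convergence theorem for admissible maps.

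**Theorem 4.6.** *Let $f$ be admissible, $1\le n\le D$, and $h=\lceil64\ln n\rceil+1$. Let $\varepsilon$ be a rational number with $D^{O(1)}$ bits and $R^{11h}\mu\le\varepsilon\le1$. Then Algorithm 1 returns an $\varepsilon$-advance. It uses $D^{O(h)}$ bit operations and $D^{O(h)}$ evaluations of $f$ with $D^{O(1)}$ bits.*

*Proof.* Each recursive call multiplies the dimension by at most $63/64$ and divides the tolerance by $2R^{10}$. So there are at most $h$ levels of positive dimension, and $\nu\ge R\mu$ at all of them. We argue from the deepest level upwards, and within one call by induction on the cycles.

Assume that the completed cycles satisfy the hypotheses of Lemma 4.2, that $f(x^t)\ge-\sigma_t\mathbf 1$, and that $x^t$ lies below every $\varepsilon$-barrier. This is true for $t=0$. By Lemma 4.2, every sweep index in the current cycle is at most

$$(D+2)(1000D^4R^5+1)\le R^{10}/10.$$

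Hence $\sigma_s+2\nu\le\varepsilon/2$ throughout the cycle.

First consider a sweep from a point $x^s$ below a barrier $u$. Lemma 3.2(a) gives $f(\xi^s)\ge-(\sigma_s+2\nu)\mathbf 1$. If $u_i<\xi_i^s$, then $f_i(u)\ge f_i(x^s|u_i)>-\varepsilon$, a contradiction. So $\xi^s\le u$.

Next consider Step 3. By Lemma 4.5, $\hat x$ exists and lies below every barrier. By (3.4), (A1) for $\hat v$, and (3.2),

$$f(\hat x)\ge-(\sigma+\nu+\mu^2)\mathbf 1\ge-\sigma_{t+1}\mathbf 1.$$

If $\|\hat v\|<1$, then (A3) for $\hat v$ gives $f(\hat x)\le2\nu\mathbf 1\le\varepsilon\mathbf 1$. Thus every point that the algorithm returns is an $\varepsilon$-advance.

Suppose instead that $\hat v_j\ge1$ for some $j$ and that the second run is completed. Since $\|y\|\le1/\nu$, this run satisfies

$$y^\top\delta^{t+1}\ge y_j(\hat x_j-a_j)\ge R^{-3}-2\mu^2/\nu>2\theta.$$

By Lemma 4.4 it is long.

It remains to check (4.3). For $z\ge x_i^{s+1}$ it is Lemma 3.2(b). The only other case is $x^{s+1}=\hat x$ and $z\in[a_i,\hat x_i]$. There $f_i(\hat x|z)\ge f_i(\hat x)\ge\lambda_i^{s+1}$ by Lemma 4.5(i). This completes the induction, and Lemma 4.2 shows that the call terminates.

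We now count the cost. Each call makes at most $R^{10}$ recursive calls. To compute $z(v)$ or $\tilde f(v)$ to $p$ bits, we perform $O(p)$ steps of the contraction $G$. Here $d_i$ may be replaced by a rational number within one percent of it, without affecting the fixed point or the bounds $1/3$ and $1/(2R)$. Since $y_i/d_i\le\mu^{-2}$, each step needs one evaluation of $f$ with $p+O(D)$ bits. All other work in a call is cheap.

Thus, from one level to the next, the number of calls and the cost of an evaluation each grow by a factor $D^{O(1)}$, while the precision grows additively by $O(D)$. The stated bounds follow. □

*Proof of Theorem 1.2.* Put $P=N+\log\kappa+\log(1/\varepsilon)$. To compute $x^-$, let $\chi=1$ and $x_*=\underline x(b)$. To compute $x^+$, let $\chi=-1$ and $x_*=\overline x(b)$. We need a starting point $a>0$ with

$$\chi(x_*-a)\ge0,\qquad\chi(b-F(a))\ge\eta\mathbf 1\tag{4.6}$$

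for $\eta=\varepsilon/2$.

For $\chi=1$, take $a=\ell\mathbf 1$ from Lemma 2.1(i). For $\chi=-1$, first apply the case $\chi=1$ to $\mathcal A_mr^{m-1}=\mathbf 1$ with tolerance $1/2$. This gives $0<r\le r_*$ with $\mathcal A_mr^{m-1}\ge\frac12\mathbf 1$. Then take $a=\alpha r$ from Lemma 2.1(ii), with $c=\|b\|+1$.

By Lemma 2.1, all points between $a$ and $x_*$ have entries in $[2^{-B},2^B]$ for some integer $B=P^{O(1)}$. We need not know $B$: we double it and restart whenever a point leaves this range. Put

$$Q=8mnRB+1,\qquad\varepsilon_1=\varepsilon/(4Q).$$

Given $a$ and $\eta$ satisfying (4.6), define

$$Z_j(v)=a_j\Big(1+\frac{\chi v_j}{2mR}\Big),\qquad f(v)=\frac{\chi\big(b-F(Z(v))\big)-\eta\mathbf 1}M,$$

where $M=2^{O(N+mB)}$ is an integer large enough to ensure $\|f\|\le1$. For $j\ne i$, the derivative $\partial_jf_i$ is a polynomial in $Z(v)$ with nonnegative coefficients. For $\|v\|<R$, each of its monomials differs from its value at $v=0$ by a relative amount at most $(1+\frac1{2m})^m-1<1$. Hence $f$ is admissible. The condition $R^{11h}2^{-D}\le\varepsilon_1/M$ holds for some $D=P^{O(1)}$ with $D\ge n$, which we fix.

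Compute $\hat v=\operatorname{Advance}(f,\varepsilon_1/M)$, and replace $(a,\eta)$ by $(Z(\hat v),\eta-\varepsilon_1)$. The second inequality of (4.6) is preserved by (A1). For the first, put $u_j=\min\{2,\,2mR\,|(x_*)_j/a_j-1|\}$. The point $Z(u)$ lies between $a$ and $x_*$, and it agrees with $x_*$ wherever $u_j<2$. By (2.1), $f_j(u)\le-\eta/M$ for these $j$. So $u$ is a barrier as long as $\eta\ge\varepsilon_1$, and (A2) applies.

Repeat until $\|\hat v\|<1$. The points $a$ move monotonically, and each call except the last changes some $\ln a_j$ by at least $1/(4mR)$. So there are at most $Q$ calls, $\eta$ stays at least $\varepsilon/4$, and $a$ always has $P^{O(1)}$ bits.

By (4.6) and (A3), the final point satisfies $0<\chi(b-F(a))\le\varepsilon\mathbf 1$. The inner inequalities of (1.2) follow from (4.6), and the outer ones from Theorem 2.2. By Theorem 4.6, the total cost is $P^{O(\log n)}$. □

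For most right-hand sides, (1.2) is also a forward error bound.

**Corollary 4.7.** *Under the assumptions of Theorem 1.2, there is a number $X$ with $\log X=(N+\log\kappa)^{O(1)}$ such that the following holds for every $\delta>0$. For all $t\in[0,1]$ outside a set of measure at most $2X\varepsilon/\delta$, any vectors $x^\pm$ satisfying (1.2) for the right-hand side $b+t\mathbf 1$ are within $\delta$ of the corresponding extremal solutions.*

*Proof.* The function $g(t)=\mathbf 1^\top\big(\underline x(b+t\mathbf 1)+\overline x(b+t\mathbf 1)\big)$ is positive and nondecreasing on $[-\varepsilon,2]$. By Lemma 2.1 it is bounded there by such an $X$. Both errors are at most $g(t+\varepsilon)-g(t-\varepsilon)$, whose integral over $[0,1]$ is at most $2X\varepsilon$. Apply Markov's inequality. □

## 5 Examples

Our first example shows that the classical methods can take time exponential in $\log(1/\varepsilon)$.

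**Example 5.1.** Both coefficient tensors of

$$3x_1^2+3x_1-x_2=1,\qquad x_2^2+86x_2-432x_1^2=23$$

are nonsingular $\mathcal M$-tensors. Eliminating $x_2$ gives $9(x_1-1)^2(x_1-2)(x_1+6)=0$, so $\underline x=(1,5)$. A point between $0$ and $\underline x$ with residual at most $\varepsilon$ therefore has $1-x_1=O(\sqrt\varepsilon)$.

Start the Jacobi-like or Gauss-Seidel-like method of [6] at $0$, taking positive roots. The iterates increase to $\underline x$. After the first step, two Jacobi-like steps, or one Gauss-Seidel-like step, apply to $x_1$ a smooth strictly increasing map $T$ with $T(1)=1$ and $T'(1)=\frac{864}{96}\cdot\frac19=1$. The errors $e_l>0$ of its iterates satisfy $e_{l+1}\ge e_l-O(e_l^2)$, so $1/e_l=O(l)$. Both methods thus need $\Omega(\varepsilon^{-1/2})$ steps.

The second construction shows that order preservation and low degree do not explain Theorem 1.2. The signs of the individual tensor entries, which gave (3.1), are what the proof needs. We let one unknown carry a computation as a small perturbation, in the spirit of Hrubeš [13]. Chebyshev polynomials were used in a hardness proof for real roots in [17].

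**Theorem 5.2.** *Consider rational polynomial maps $F$ of degree at most three with $F(0)=0$ whose Jacobian is a Z-matrix at every real point. Let $b>0$ be rational, and suppose that $F(x)=b$ has a least nonnegative solution $\underline x$, with $\|\underline x\|\le4$. Given $F$, $b$ and $\varepsilon$ in binary, it is NP-hard to find $x$ with $0\le x\le\underline x$ and $\|F(x)-b\|\le\varepsilon$.*

*Proof.* We reduce from the NP-complete problem of deciding whether a graph on $\{1,\dots,r\}$ with edge set $\mathcal E$ has a cut of size at least $k$, where $1\le k\le|\mathcal E|$ ([11]). Let $M$ be the least power of three with $M\ge64k$. With $T_d$ the Chebyshev polynomials, put

$$\omega_i(t)=T_{M^i}(t),\qquad g(t)=k-\tfrac12-\tfrac14\sum_{\{i,j\}\in\mathcal E}(\omega_i-\omega_j)^2-kt^M.$$

Then $g(-1)>1$ and $g(1)=-1/2$. If there is no cut of size at least $k$, convexity of the quadratic sum on $[-1,1]^r$ gives $g\ge3/8$ on $[-1,1/2]$.

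If there is such a cut, take $t=\cos\big(\pi\sum_ic_iM^{-i}\big)$ with $c_1\in\{\frac{M-3}2,\frac{M-1}2\}$ and $c_2,\dots,c_r\in\{0,1\}$. Then $t\in[0,1/4]$, and $\omega_i(t)$ is within $4/M$ of $(-1)^{c_1+\cdots+c_i}$. Choosing the $c_i$ to match the cut gives $g(t)\le-3/8$.

We have $T_3(u)=4u^3-3u$ and $6u^2=(1+u)^3+(1-u)^3-2$. By computing each quantity together with its negative, we obtain a program of polynomial length,

$$u_1=t,\qquad u_2=-t,\qquad u_j=\pi_j(u_1,\dots,u_{j-1})\quad(3\le j\le J),\qquad u_J=g(t).$$

Here each $\pi_j$ is a constant plus a nonnegative combination of its arguments and their cubes. The coefficients, and the values for $|t|\le1$, are polynomially bounded.

For a small rational $\eta>0$ and unknowns $x_0=t,x_1,\dots,x_J$, define

$$f_0=x_J-t,\qquad f_1=(1+\eta)t-x_1,\qquad f_2=(1-\eta^2)t-x_2,$$

$$f_j=t-x_j+\eta^j\pi_j\Big(\frac{x_1-x_j}{\eta},\dots,\frac{x_{j-1}-x_j}{\eta^{j-1}}\Big),\qquad3\le j\le J.$$

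All off-diagonal derivatives of $f$ are nonnegative everywhere, and $\partial_jf_j\le-1$. Hence $f_1=\cdots=f_J=0$ defines a continuous nondecreasing curve $x(t)$.

Suppose that $|t|\le1$ and $|f_j|\le\eta^{j+1}$ for all $j\ge1$. Write $x_j=t+\eta^j\tilde u_j$. For $j\ge3$,

$$\eta^{-j}f_j=-\tilde u_j+\pi_j\big((\tilde u_l-\eta^{j-l}\tilde u_j)_{l<j}\big).$$

This has slope at most $-1$ in $\tilde u_j$. At $\tilde u_j=u_j$ its modulus is at most a polynomial factor times $\eta+\max_{l<j}|\tilde u_l-u_l|$, provided this maximum is at most $1$. So there is a polynomially bounded integer $L\ge1+\max_{j,\,|t|\le1}|u_j|$ such that, with $\eta=L^{-J}/16$, induction gives $|\tilde u_j-u_j|\le L^j\eta$. In particular, $\|x\|\le2$ and

$$|\eta^{-J}f_0-g(t)|\le1/16.\tag{5.1}$$

By successive bisections, find a rational point $x^\circ$ with $t=-1$ and $0<f_j(x^\circ)\le\eta^{j+1}$ for $j\ge1$. Then $x^\circ\le x(-1)$, and $f_0(x^\circ)>0$ by (5.1). Put

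$$b=f(x^\circ),\qquad F(x)=b-f(x^\circ+x),\qquad\varepsilon=\eta^{J+1}.$$

By (5.1), $f_0(x(t))$ has a first zero $t_*\in[-1,1]$. The least nonnegative solution is $x(t_*)-x^\circ$, and its norm is at most $4$.

If the cut exists, then $t_*\le1/4$, so every valid output corresponds to $t\le1/4$. If it does not exist, (5.1) excludes residual at most $\varepsilon$ for all $t\in[-1,1/2]$. The output therefore decides the cut problem. □

## 6 Conclusions

A non-homogeneous equation satisfying (H) can have several positive solutions, and the Jacobi-like and Gauss-Seidel-like methods can need exponentially many steps in the number of digits requested. We have shown that Jacobi-like sweeps combined with recursive elimination enclose all positive solutions between two vectors of residual at most $\varepsilon$. For rational data the cost is $(N+\log\kappa+\log(1/\varepsilon))^{O(\log n)}$. For general cubic systems with a Z-matrix Jacobian, computing the lower vector is NP-hard.

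The result is a complexity bound. The constants were chosen for ease of proof, and we have not implemented the method. A practical version, with larger elimination sets and adaptive step sizes, deserves study. The main theoretical question left open is whether the exponent $O(\log n)$ can be replaced by a constant.
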